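# On Invariant Secant Updates for Equality-Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the full-step successive quadratic programming (SQP) method for problems with $n$ variables and $m$ equality constraints, $1\le m<n$, under the standard assumptions. An *invariant secant update* computes the new symmetric matrix from the old one, the secant pair and the constraint gradients at the two ends of the step. It satisfies the Lagrangian secant equation and is unaffected by linear changes of the variables and constraints and by scaling of the objective. Fix the Hessian of the Lagrangian and the constraint gradients at the solution. We prove that some invariant secant update is locally convergent for all problems with these data if and only if the Hessian is nonsingular and has either $0$ or $m$ negative eigenvalues. The first case is classical. For the second we give parameter-free BFGS and DFP updates and prove local $q$-superlinear convergence. In all other cases each invariant secant update fails on some $C^\infty$ problem, from starting points arbitrarily near the solution and with the exact Hessian as initial matrix. The same construction proves Tapia's conjecture that his limit update is not locally $q$-superlinearly convergent.

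## 1. Introduction

Consider the problem

$$\text{minimize } f(x)\quad\text{subject to } g(x)=0, \tag{1.1}$$

where $f:R^n\to R$, $g:R^n\to R^m$ and $1\le m<n$. An *SQP secant method* carries a point $x$ and a symmetric matrix $B$, which models the Hessian of the Lagrangian $l(x,\lambda)=f(x)+\lambda^Tg(x)$. One iteration solves

$$Bs+\nabla g(x)\lambda_+=-\nabla f(x),\qquad \nabla g(x)^Ts=-g(x) \tag{1.2}$$

and sets

$$\begin{aligned}
x_+&=x+s,\\
y&=\nabla_xl(x_+,\lambda_+)-\nabla_xl(x,\lambda_+),\\
B_+&=\mathbf B(s,y,B,\nabla g(x),\nabla g(x_+)).
\end{aligned} \tag{1.3}$$

The *secant update* $\mathbf B$ may be any function with symmetric values that satisfies

$$B_+s=y \tag{1.4}$$

wherever it is defined. We assume neither continuity nor a bound on the rank of $B_+-B$.

The method *stops* when it reaches a stationary point of (1.1). It *breaks down* if, before then, the update is undefined or (1.2) is singular. When $B$ is positive definite on the null space of $\nabla g(x)^T$, the system (1.2) characterizes the solution of the usual quadratic subproblem. Our theorems remain true if loss of this definiteness is also counted as a breakdown.

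We make the *standard assumptions* at a solution $x_*$ with multiplier $\lambda_*$.

- A1: The second derivatives of $f$ and $g$ are Lipschitz continuous near $x_*$.
- A2: The matrix $A=\nabla g(x_*)$ has rank $m$, and $H=\nabla_x^2l(x_*,\lambda_*)$ is positive definite on $T=\{w:A^Tw=0\}$.

We call $(H,A)$ the *type* of the problem. The method is *locally convergent* if, for all $(x_0,B_0)$ sufficiently near $(x_*,H)$, it does not break down and its iterates converge to $x_*$. Stopping at $x_*$ counts as $q$-superlinear convergence.

The familiar updates have the form $B_+=B+SECANT(s,y,B,v)$, where

$$SECANT(s,y,B,v)=\frac{(y-Bs)v^T+v(y-Bs)^T}{v^Ts}-\frac{(y-Bs)^Ts}{(v^Ts)^2}\,vv^T. \tag{1.5}$$

The *scale* $v=v(s,y,B)$ is

$$s\ \ \text{(PSB)},\qquad y\ \ \text{(DFP)},\qquad y+\sqrt{y^Ts/s^TBs}\;Bs\ \ \text{(BFGS)}. \tag{1.6}$$

Much of the appeal of the BFGS and DFP updates is that they do not depend on how the problem is written down. Suppose that $f(x)$ and $g(x)$ are replaced by $\gamma f(Lx)$ and $M^Tg(Lx)$, with $\gamma>0$ and $L$, $M$ nonsingular. We call $\mathbf B$ *invariant* if, for every such change and all arguments,

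$$\mathbf B(L^{-1}s,\ \gamma L^Ty,\ \gamma L^TBL,\ L^TAM,\ L^TA_+M)=\gamma L^T\mathbf B(s,y,B,A,A_+)L, \tag{1.7}$$

each side being defined when the other is. The Broyden class with constant parameter, the symmetric rank-one update and the usual self-scaling updates are invariant. The PSB update is not.

When $H$ is positive definite, the BFGS and DFP methods are locally $q$-superlinearly convergent; see Han [9], Boggs, Tolle and Wang [1], and Fontecilla, Steihaug and Tapia [6]. Assumption A2 does not require this, and the remedies proposed for the general case each give something up. Powell [13] damps $y$, which preserves invariance but sacrifices (1.4). Nocedal and Overton [12] and Wagner and Todd [15] approximate only projections of $H$.

Tapia [14] keeps (1.4) and augments the scale, using

$$v\bigl(s,\ y+CA_+A_+^Ts,\ B+CA_+A_+^T\bigr),\qquad A_+=\nabla g(x_+). \tag{1.8}$$

He proves local $q$-superlinear convergence for BFGS and DFP under A1 and A2, provided that $H+CAA^T$ is positive definite. The constant $C$ has the units of $f/g^2$, so invariance is lost. Tapia also removes the constant by letting $C\to\infty$, and conjectures that the resulting *limit update* is not locally $q$-superlinearly convergent [14, Section 8]. Byrd, Tapia and Zhang [5] later chose $C$ adaptively in a related method that modifies $y$, and obtained $r$-superlinear convergence for convergent runs.

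This leaves a basic question: is there a better formula that keeps the secant equation, invariance and local convergence together? The negative results that we know concern particular algorithms; see Byrd [4] and Yuan [16], and, for unconstrained problems, Mascarenhas [11] and Liu et al. [10]. We answer the question for the whole class (1.3)–(1.4). Such a formula exists for the problems of type $(H,A)$ exactly when $H$ is nonsingular and has $0$ or $m$ negative eigenvalues. To our knowledge, both the necessity of this condition and its sufficiency in the case of $m$ negative eigenvalues are new.

In Section 2 we express the condition in terms of a Schur complement. In Section 3 we use this Schur complement in place of $C$ to define the reflected scale updates, and in Section 4 we prove their local $q$-superlinear convergence. Section 5 determines how an arbitrary invariant update can act when the Schur complement is not definite. Section 6 turns this into a failure of local convergence and completes the classification (Theorem 6.4). Section 7 settles the conjecture on the limit update, and Section 8 discusses the scope of the results.

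## 2. Structure in the Hessian of the Lagrangian

Let $A$ have rank $m$, and let $B$ be symmetric and positive definite on the null space of $A^T$. The system

$$BY=AS,\qquad A^TY=I \tag{2.1}$$

has a unique solution $Y\in R^{n\times m}$, $S\in R^{m\times m}$. The matrix $S=Y^TBY$ is symmetric. We call it the *Schur complement* and denote it by $S(B,A)$. If $B$ is nonsingular, then $S(B,A)=(A^TB^{-1}A)^{-1}$. Substitution in (2.1) gives

$$S(\gamma L^TBL,\ L^TAM)=\gamma M^{-1}S(B,A)M^{-T}. \tag{2.2}$$

**PROPOSITION 2.1.** *Let $(H,A)$ satisfy A2, and let $S=S(H,A)$. There is a nonsingular $L$ such that*

$$L^THL=\begin{pmatrix}I&0\\0&S\end{pmatrix},\qquad L^TA=\begin{pmatrix}0\\I\end{pmatrix}. \tag{2.3}$$

*The matrix $S$ is definite (positive or negative) if and only if $H$ is nonsingular and has $0$ or $m$ negative eigenvalues. If $S$ is not definite, there is a unit vector $e$ with $e^TSe=0$.*

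*Proof.* Take $L=(Z,Y)$, where the columns of $Z$ form a basis of $T$ with $Z^THZ=I$, and $Y$ solves (2.1) for $B=H$. The second assertion follows from Sylvester's law of inertia. The third follows by diagonalizing $S$. $\square$

## 3. The Reflected Scale Secant Update

Adding $A_+CA_+^T$ to $B$, with $C$ a symmetric matrix, adds $C$ to the Schur complement. A negative definite Schur complement therefore supplies its own penalty matrix, namely the one that reverses its sign.

Suppose that $A_+$ has rank $m$, that $B$ is positive definite on the null space of $A_+^T$, and that $S(B,A_+)$ is definite. Put

$$C(B,A_+)=\begin{cases}0&\text{if }S(B,A_+)\text{ is positive definite},\\-2S(B,A_+)&\text{if }S(B,A_+)\text{ is negative definite},\end{cases} \tag{3.1}$$

and

$$B^R=B+A_+C(B,A_+)A_+^T,\qquad y^R=y+A_+C(B,A_+)A_+^Ts. \tag{3.2}$$

When $s^Ty^R>0$, we define the *reflected scale BFGS and DFP updates* by

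$$B_+=B+SECANT\bigl(s,y,B,v(s,y^R,B^R)\bigr), \tag{3.3}$$

with the corresponding scale from (1.6). For other arguments we leave them undefined.

Augmenting only the scale is Tapia's device (1.8). What is new is the choice (3.1). In the first case of (3.1) we recover the ordinary BFGS and DFP updates.

**PROPOSITION 3.1.** *The matrix $B^R$ is positive definite, and the reflected scale updates are invariant secant updates.*

*Proof.* Proposition 2.1, applied to $(B,A_+)$, shows that $B^R$ is congruent to $\operatorname{diag}(I,S+C)$, which is positive definite. Formula (1.5) gives (1.4). By (2.2), the term $A_+CA_+^T$ transforms in the same way as $B$. Hence $B^R$ transforms as $B$ does, and $y^R$ and the scale transform as $y$ does. Substitution in (1.5) gives (1.7). $\square$

## 4. Local $q$-Superlinear Convergence

In this section A1 and A2 hold, $S(H,A)$ is definite, and the update is either version of (3.3). By translation, (2.2), (2.3) and invariance, we may assume that

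$$x_*=0,\qquad A=\begin{pmatrix}0\\I\end{pmatrix},\qquad H=J=\begin{pmatrix}I&0\\0&\pm I\end{pmatrix}.$$

We write $w=w_T+w_\perp$ for the orthogonal decomposition of a vector along $T$ and $T^\perp$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the Frobenius norm of a matrix, and $\|\cdot\|_*$ denotes the sum of the singular values.

The penalty matrix (3.1) depends on $B$, which need not converge to $H$. The usual bounded deterioration argument in a fixed norm [3] therefore does not apply directly. We measure the error in coordinates that move with $B$, using a product form of the update (compare [2]). We also use the fact that the residual of one step determines the next step, as Gay [7] and Ge and Powell [8] did for problems without constraints.

In the three lemmas below we assume that

$$0<\eta:=\|x\|\le\delta,\qquad \|B-J\|\le\delta, \tag{4.1}$$

with $\delta$ sufficiently small. The constants in the $O$ terms depend on the problem, but not on $\delta$. Let

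$$G=B+AC(B,A)A^T=I+O(\delta).$$

**LEMMA 4.1.** *The step and the update are defined, $B_+=J+O(\delta)$, and*

$$\|x_+\|\le\eta/2,\qquad \|x_+\|=O\bigl(\|(B-J)s\|+\eta^2\bigr), \tag{4.2}$$

$$y=Js+O(\eta\|s\|),\qquad v=Gs+O\bigl(\|(B-J)s\|+\eta\|s\|\bigr). \tag{4.3}$$

*Here $v$ is the scale in (3.3), halved in the BFGS case, which does not alter the update.*

*Proof.* The matrix of (1.2) has a uniformly bounded inverse. By A1, that system can be written as

$$Bx_++\nabla g(x)(\lambda_+-\lambda_*)=(B-J)x+O(\eta^2),\qquad \nabla g(x)^Tx_+=O(\eta^2).$$

Thus $\|x_+\|+\|\lambda_+-\lambda_*\|=O(\|(B-J)x\|+\eta^2)=O(\delta\eta)$. This gives the first part of (4.2) and, with A1, the first part of (4.3). The second part of (4.2) follows on substituting $x=x_+-s$.

By continuity, $S(B,\nabla g(x_+))$ is definite with the same sign as $S(H,A)$, and $B^R=G+O(\eta)$. Moreover, $y^R=B^Rs+(y-Bs)$. Hence $s^Ty^R>0$, and both scales equal $B^Rs+O(\|y-Bs\|)$. The remaining assertions follow. $\square$

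A *frame* for $B$ is a matrix $\Lambda$ such that $\Lambda T=T$ and $B=\Lambda^TJ\Lambda$. On the linear space $\mathcal U=\{U:UT\subset T\}$ consider the map

$$\Psi(U)=(I+U)^TJ(I+U).$$

Its derivative at $0$ is onto the symmetric matrices. The implicit function theorem therefore gives the following fact. If $U_1\in\mathcal U$ is near $0$ and $\tilde B$ is symmetric and near $J$, then

$$\Psi(U)=\tilde B\quad\text{for some }U\in\mathcal U\text{ with }U-U_1=O(\|\tilde B-\Psi(U_1)\|). \tag{4.4}$$

In particular, frames exist.

For any frame, the change of variables $L=\Lambda^{-1}$ and a suitable $M$ take $(B,A)$ to $(J,A)$, and so take $G$ to $I$. Thus $\Lambda^T\Lambda=G$, and $\Lambda$ and $\Lambda^{-1}$ are uniformly bounded. Define

$$F=J-\Lambda J\Lambda^T=\Lambda(B^{-1}-J)\Lambda^T,$$

$$\kappa=\|\Lambda^{-T}Js\|,\qquad \hat s=\Lambda s/\kappa,\qquad \hat y=\Lambda^{-T}Js/\kappa,$$

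$$r=F\hat y=J\hat y-\hat s,\qquad \rho=\|r\|,\qquad \omega=|r^T\hat y|.$$

Then $\|\hat y\|=1$ and $Jr=\Lambda^{-T}(J-B)s/\kappa$. Up to fixed positive factors, $\|F\|$, $\kappa$ and $\rho$ are equivalent to $\|B-J\|$, $\|s\|$ and $\|(B-J)s\|/\|s\|$, respectively. Also $\omega\le\rho\le\|F\|=O(\delta)$.

Finally, put

$$a=r-\tfrac12(r^T\hat y)\hat y,\qquad \Delta=a\hat y^T+\hat ya^T,$$

$$F'=(I-\hat y\hat y^T)F(I-\hat y\hat y^T)=F-\Delta,\qquad \beta=\|F'a_T\|.$$

**LEMMA 4.2.** *There is a frame $\Lambda_+=(I+O(\rho+\eta))\Lambda$ for $B_+$ such that $F_+=J-\Lambda_+J\Lambda_+^T$ satisfies $F_+=F'+O(\rho+\eta)$ and*

$$\|F_+\|^2\le\|F\|^2-\rho^2+O(\delta\beta+\delta\rho^2+\eta), \tag{4.5}$$

$$\|F_+\|_*\le\|F\|_*-\omega+2\beta+O(\rho^2+\eta). \tag{4.6}$$

*Proof.* By (4.3),

$$\Lambda^{-T}(y-Bs)/\kappa=Jr+O(\eta),\qquad \Lambda^{-T}v/\kappa=\hat s+O(\rho+\eta)=J\hat y+O(\rho+\eta).$$

Substitution in (1.5) gives

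$$\Lambda^{-T}B_+\Lambda^{-1}=J+J\Delta J+O(\rho^2+\eta).$$

Let

$$U_1=(a_T\hat y^T+\hat ya_\perp^T)J.$$

Then $U_1\in\mathcal U$, $U_1=O(\rho)$, $U_1J+JU_1^T=\Delta$, and $\Psi(U_1)=J+J\Delta J+O(\rho^2)$. By (4.4), $B_+$ has a frame $\Lambda_+=(I+U)\Lambda$ with $U=U_1+O(\rho^2+\eta)$. For this frame,

$$F_+=J-(I+U)(J-F)(I+U)^T=(I+U_1)F'(I+U_1)^T+O(\rho^2+\eta). \tag{4.7}$$

If $K$ is symmetric and $K\hat y=0$, then the component $a_\perp$ drops out of the trace of $U_1K$:

$$|\operatorname{tr}(U_1K)|=|\hat y^TJKa_T|\le\|Ka_T\|. \tag{4.8}$$

*Proof of (4.5).* Expanding (4.7) gives

$$\|F_+\|^2=\|F'\|^2+4\operatorname{tr}(U_1F'^2)+O(\delta\rho^2+\eta).$$

Here $\|F'\|^2=\|F\|^2-2\rho^2+\omega^2\le\|F\|^2-\rho^2$. By (4.8), the trace is $O(\delta\beta)$.

*Proof of (4.6).* Let $K=(F'^2)^{1/2}$, so that $K\hat y=0$ and $\|Ka_T\|=\beta$. Splitting $F'$ into its positive and negative parts and using (4.8), we obtain

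$$\|(I+U_1)F'(I+U_1)^T\|_*\le\operatorname{tr}\bigl((I+U_1)K(I+U_1)^T\bigr)\le\|F'\|_*+2\beta+O(\rho^2).$$

The matrix $F'+(r^T\hat y)\hat y\hat y^T$ is the average of $F$ and its conjugate by the reflection $I-2\hat y\hat y^T$. Hence $\|F'\|_*+\omega\le\|F\|_*$, and (4.6) follows from (4.7). $\square$

It remains to control $\beta$, which involves only the tangential part of the residual. That part is essentially the direction of the next step. Let $\kappa_+,\hat s_+,\hat y_+,r_+,\rho_+$ be the quantities defined above for the next step $s_+$ and the frame $\Lambda_+$.

**LEMMA 4.3.** *If the method does not stop at $x_+$, then*

$$\beta=O(\rho^2+\rho_+^2+\delta\omega+\eta). \tag{4.9}$$

*Proof.* From (1.2) and (1.3) we have $\nabla_xl(x_+,\lambda_+)=y-Bs$ and $g(x_+)=O(\|s\|^2)$. Therefore the next step and the change $\xi$ in the multiplier satisfy

$$B_+s_++\nabla g(x_+)\xi=-(y-Bs),\qquad \nabla g(x_+)^Ts_+=O(\eta\kappa).$$

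In particular, $s_+$ and $\xi$ are $O((\rho+\eta)\kappa)$.

Put $w=\Lambda_+s_+/\kappa$. We have $\nabla g(x_+)=A+O(\eta)$, and the range of $\Lambda_+^{-T}A$ is $T^\perp$. Multiplying the first equation by $\Lambda_+^{-T}/\kappa$ and projecting on $T$ gives $w_T=-r_T+O(\rho^2+\eta)$. The second equation and $\Lambda_+T=T$ give $w_\perp=O(\eta)$. Thus

$$w=-r_T+O(\rho^2+\eta).$$

On the other hand, $w=t\hat s_+=t(J\hat y_+-r_+)$, where $t=\kappa_+/\kappa=O(\rho+\eta)$. Since $Jr_T=r_T$, it follows that

$$t\hat y_+=-r_T+O(\rho^2+\rho\rho_++\eta).$$

Apply $F_+$ and use $\|F_+\hat y_+\|=\rho_+$. This shows that $F_+r_T=O(\rho^2+\rho\rho_++\eta)$. The same bound holds for $F'r_T$, because $F'=F_++O(\rho+\eta)$. Finally, $\beta\le\|F'r_T\|+O(\delta\omega)$. $\square$

**THEOREM 4.4.** *Suppose that A1 and A2 hold, and that $H$ is nonsingular with $0$ or $m$ negative eigenvalues. Then the SQP method with the reflected scale BFGS or DFP update is locally $q$-superlinearly convergent. More precisely, if $(x_0,B_0)$ is sufficiently near $(x_*,H)$, then either the method stops at $x_*$, or it generates an infinite sequence converging to $x_*$ with*

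$$\sum_{k=0}^\infty\left(\frac{\|x_{k+1}-x_*\|}{\|x_k-x_*\|}\right)^2<\infty. \tag{4.10}$$

*Proof.* Let $V=\|F\|^2+\delta\|F\|_*$. Under (4.1), inequalities (4.5), (4.6) and (4.9) give

$$V_+\le V-\rho^2-\delta\omega+c\delta(\rho^2+\rho_+^2+\delta\omega)+c\eta,$$

with $c$ independent of $\delta$. Fix $\delta$ so small that the lemmas hold and $c\delta\le1/4$. Then

$$V_+\le V-\tfrac34\rho^2+\tfrac14\rho_+^2+c\eta. \tag{4.11}$$

Choose a frame for $B_0$, and choose the later frames by Lemma 4.2. Suppose that (4.1) holds at iterations $0,\dots,k-1$ and that $x_k\ne0$. Since $x_*$ is an isolated stationary point, we may assume that $\delta$ is small enough that the method does not stop at $x_k$. By (4.2), $\eta_i\le2^{-i}\eta_0$ for $i\le k$. Summing (4.11) and using $\rho_k^2\le V_k$, we obtain

$$\tfrac34V_k+\tfrac12\sum_{i<k}\rho_i^2\le V_0+2c\eta_0. \tag{4.12}$$

Lemma 4.1 gives $B_k=J+O(\delta)$, so $\|B_k-J\|=O(\|F_k\|)=O(V_k^{1/2})$. If the initial errors are sufficiently small, (4.12) therefore implies $\|B_k-J\|\le\delta$.

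By induction, (4.1) and (4.12) hold for all $k$, unless the method stops at $x_*$. Hence $\sum\rho_k^2<\infty$. By (4.2), $\eta_{k+1}/\eta_k=O(\rho_k+\eta_k)$, which proves (4.10). $\square$

## 5. Invariant Updates When the Schur Complement Is Not Definite

Now let $\mathbf B$ be any invariant secant update, and suppose that $S=S(H,A)$ is not definite. We use the coordinates (2.3) and write

$$x=(u,p,z)\in R\times R^{n-m-1}\times R^m.$$

Thus $H=\operatorname{diag}(1,I,S)$ and $A^Tx=z$. The block $p$ may be absent. Fix a unit vector $e$ with $e^TSe=0$.

The difficulty facing the update can be described informally. Suppose that a step changes $u$ and moves $z$ along $e$, and that $\partial f/\partial u$ changes by an unexpected amount. To satisfy (1.4), the update must alter either the curvature in $u$ or the coupling between $u$ and $z$. The correct choice depends on which part of the step is larger. An invariant update cannot tell, because $H$ assigns no length to $e$.

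Let $\mathcal B$ be the set of symmetric matrices

$$B=\operatorname{diag}(b,D,S'),\qquad b>0,\quad D\text{ nonsingular},\quad S'e=Se.$$

This set contains $H$. The *class* of $B$ is the pair formed by the inertias of $D$ and $S'$. There are finitely many classes. A *test of ratio* $\mu>0$ at $B$ consists of the data

$$s=(\sigma,0,\nu e),\qquad y=(\mu b\sigma,0,\nu Se),\qquad \sigma\nu\ne0, \tag{5.1}$$

and its outcome is $B_+=\mathbf B(s,y,B,A,A)$.

**LEMMA 5.1.** *When defined, the outcome of a test has the form*

$$B_+=\begin{pmatrix}b_+&0&X^T\\0&D_+&0\\X&0&S_+\end{pmatrix}. \tag{5.2}$$

*For each class $q$ and ratio $\mu$, one of the following holds simultaneously for all $B\in\mathcal B$ of class $q$ and all $\sigma,\nu\ne0$.*

- (a) *$B_+\in\mathcal B$, $b_+=\mu b$, and the class of $B_+$ depends only on $(q,\mu)$.*
- (b) *$B_+$ is undefined, or $\operatorname{diag}(b_+,D_+)$ is singular.*
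- (c) *$D_+$ is nonsingular, $b_+=(\mu-\alpha)b\ne0$, and $X^Te=\alpha b\sigma/\nu$.*
- (d) *$D_+$ is nonsingular, $b_+=\mu b$, $Se\ne0$, and $X=\alpha(\nu/\sigma)Se$.*

*In (c) and (d), $\alpha$ is a nonzero number depending only on $(q,\mu)$.*

*Proof.* The reflection $p\mapsto-p$ fixes the data, so by (1.7) it fixes $B_+$. This gives (5.2).

We next put $S'$ in a normal form. If $Se=0$, let $W$ be a complement of the line through $e$. If $Se\ne0$, choose $e'$ with $e'^TS'e=1$ and $e'^TS'e'=0$, and let $W$ be the $S'$-orthogonal complement of $\operatorname{span}(e,e')$. In both cases the inertia of $S'$ determines its inertia on $W$.

Fix a representative $B^q=\operatorname{diag}(1,D^q,S^q)$ of the class, and put $\kappa=b\sigma^2$. There are nonsingular $P$ and $Q$ with

$$P^TDP=\kappa D^q,\qquad Q^TS'Q=\kappa S^q,\qquad Qe=\nu e.$$

To obtain $Q$, match the normal forms of $S^q$ and $S'$, using the factor $\nu$ on $e$, the factor $\kappa/\nu$ on $e'$ if it is present, and the factor $\sqrt\kappa$ on $W$. These identities imply $Q^TSe=(\kappa/\nu)Se$.

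The transformation $L=\operatorname{diag}(\sigma,P,Q)$, $M=Q^{-T}$, $\gamma=1/\kappa$ takes our test to the test at $B^q$ with the same ratio and $\sigma=\nu=1$. Denote the outcome of the latter by $B^q_+$. By (1.7), both outcomes are undefined, or

$$L^TB_+L=\kappa B_+^q. \tag{5.3}$$

Thus whether (b) occurs depends only on $(q,\mu)$. Suppose that it does not occur. From (5.3) we have $\sigma Q^TX=\kappa X^q$, where $X^q$ is the coupling block of $B_+^q$.

If $\alpha=e^TX^q\ne0$, then $X^Te=\alpha b\sigma/\nu$. The first row of the secant equation gives $b_+=(\mu-\alpha)b$. This is (c).

Suppose that $e^TX^q=0$, so that $b_+=\mu b$. Consider the normal form of $S^q$. The map that equals $-I$ on $W$ and fixes $e$ (and $e'$, if present), together with the corresponding $M$, fixes the reference data. Hence $w^TX^q=0$ for every $w\in W$. It follows that either $X^q=0$, or $Se\ne0$ and $X^q=\alpha Se$ with $\alpha\ne0$. The second possibility gives (d).

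If $X^q=0$, then $X=0$, and the secant equation gives $S_+e=Se$. By (5.3), the inertias of $D_+$ and $S_+$ depend only on $(q,\mu)$. This is (a). $\square$

We say that $\mu$ is *accepted* in class $q$ if (a) holds. A *path* is a finite, possibly empty, sequence of ratios $\mu_0,\dots,\mu_{N-1}$, none equal to $1$, which are accepted in succession starting from $H$. The path *ends at* $(q,b)$, where $q$ is the final class and $b=\mu_0\cdots\mu_{N-1}$.

**LEMMA 5.2.** *There is a path, ending at some $(q,b)$, for which one of the following holds.*

- (I) *There is a sequence of ratios converging to $1/b$, none of which is accepted in class $q$.*
- (II) *There is a sequence of ratios converging to $0$, all of which are accepted in class $q$.*

*Proof.* Suppose that (I) holds for no path. Let $E(q)$ be the set of values of $\log b$ over all paths that end in class $q$. For each $t\in E(q)$, all ratios near $\exp(-t)$ are then accepted in class $q$.

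Assume first that all the sets $E(q)$ are bounded, and choose a nonempty one of largest diameter. Infinitely many ratios are accepted in this class $q$. Two of them, $\mu\ne\mu'$, both different from $1$, lead to the same class $q'$. Then

$$E(q')\supset(E(q)+\log\mu)\cup(E(q)+\log\mu'),$$

so $E(q')$ has a strictly larger diameter. This is a contradiction, and some $E(q)$ is unbounded.

If this $E(q)$ is unbounded below, then arbitrarily large ratios are accepted in class $q$. Appending them to one fixed path shows that some $E(q')$ is unbounded above. So in every case some class has a set that is unbounded above. In that class the ratios $\exp(-t)$ give (II). $\square$

## 6. Failure of Local Convergence

We keep the coordinates of Section 5. Let $\varphi$ be an even $C^\infty$ function with $\varphi(u)=u^2/2$ for $|u|\le1/2$, $\varphi'(1)=0$ and $\varphi''(1)<0$. The problem

$$f_0(x)=\varphi(u)+\tfrac12\|p\|^2+\tfrac12z^TSz,\qquad g_0(x)=z \tag{6.1}$$

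has type $(H,A)$ at $x_*=0$, with $\lambda_*=0$. The points $x^\pm=(\pm1,0,0)$ are stationary and are not local minimizers. We prescribe the iterates first and then interpolate the functions, a familiar approach to counterexamples; see, for example, [11].

Let $\Omega_\varepsilon=\{x:0<\|x\|<\varepsilon\}$. Call an update *vulnerable* if, for every integer $j\ge1$ and every $\varepsilon\in(0,1/2)$, there are $C^\infty$ functions $\tilde f,\tilde g$ and a point $x_0\in\Omega_\varepsilon$ with the following two properties.

1. The functions $\tilde f$ and $\tilde g$ have compact support in $\Omega_\varepsilon$ and $C^j$ norms at most $\varepsilon$.
2. For the problem $(f_0+\tilde f,\ g_0+\tilde g)$, the run from $(x_0,H)$ visits finitely many points of $\Omega_\varepsilon$ and then breaks down or moves to $x^+$ or $x^-$.

**LEMMA 6.1.** *For a vulnerable update there are a $C^\infty$ problem of type $(H,A)$ and starting points converging to $x_*$ such that each run with $B_0=H$ breaks down or stops at a stationary point that is not a local minimizer.*

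*Proof.* Apply the definition for $j=1,2,\dots$, with $\varepsilon_j<2^{-j}$. Choose $\varepsilon_j$ smaller than the distance from the origin to all the supports and iterates already used. Add all the perturbations to (6.1).

The series converge with all their derivatives, and all derivatives of the sums vanish at the origin. The type is therefore unchanged. Near the iterates of the $j$th run, only the $j$th perturbation can be nonzero, and all perturbations vanish near $x^\pm$. So every run is preserved. $\square$

**LEMMA 6.2.** *If $S$ is not definite, then every invariant secant update is vulnerable.*

*Proof.* Fix $j$ and $\varepsilon$. Fix the path $\mu_0,\dots,\mu_{N-1}$ of Lemma 5.2, ending at $(q,b)$. We append a ratio $\mu_N=\mu$ and use a parameter $\tau\ne0$, both to be chosen.

*The prescribed run.* Put $b_k=\mu_0\cdots\mu_{k-1}$. Define $d_k$ and $u_k$ for $0\le k\le N+1$ by

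$$d_N=\tau,\quad d_{k+1}=(1-\mu_k)d_k,\qquad u_{N+1}=d_{N+1},\quad u_{k+1}-u_k=-d_k/b_k. \tag{6.2}$$

Since $\mu_k\ne1$ for $k<N$, these numbers are well defined, and $d_k\ne0$ for $k\le N$. They are all $O(|\tau|)$, uniformly for bounded $\mu$.

Let $z_0,\dots,z_{N+1}$ be vectors with $z_{k+1}-z_k=\nu_ke$ and $\nu_k\ne0$ for $k\le N$. Put $z_{N+2}=0$ and $x_k=(u_k,0,z_k)$. Suppose that the problem satisfies

$$\nabla f(x_k)=(d_k,0,Sz_k),\qquad\nabla g(x_k)=A,\qquad g(x_k)=z_k-z_{k+1} \tag{6.3}$$

for $0\le k\le N+1$.

If $k\le N$ and $B_k\in\mathcal B$ has leading entry $b_k$, then (1.2) gives $s_k=(-d_k/b_k,0,\nu_ke)=x_{k+1}-x_k$. The constraint gradients at the two ends of this step agree, so

$$y_k=\nabla f(x_{k+1})-\nabla f(x_k)=(-\mu_kd_k,\ 0,\ \nu_kSe).$$

This is a test of ratio $\mu_k$. By induction, the run from $(x_0,H)$ follows the path. It then performs a test of ratio $\mu$ in class $q$, with $\sigma=-\tau/b$ and $\nu=\nu_N$.

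Unless the outcome is of kind (b), equations (1.2) and (5.2) show that the next iterate is $(u_{N+2},0,0)$, where

$$u_{N+2}=(1-\mu)\tau\left(1-\frac1{b_+}\right)+\frac{X^Tz_{N+1}}{b_+}. \tag{6.4}$$

We shall arrange either a breakdown at an infeasible $x_{N+1}$, or $u_{N+2}=\pm1$. In both cases $x_{N+1}$ is not stationary, and in particular $x_{N+1}\ne0$.

*Interpolation.* If $\|x_{N+1}\|<\varepsilon$, the unperturbed problem satisfies (6.3) for $k=N+1$. Let $\chi$ be a $C^\infty$ function that is supported in the unit ball and equals $1$ near the origin. Set

$$\tilde f(x)=\sum_{k=0}^N(d_k-u_k)(u-u_k)\,\chi\Bigl(\frac{x-x_k}{R_k}\Bigr),\qquad \tilde g(x)=-\sum_{k=0}^Nz_{k+1}\,\chi\Bigl(\frac{x-x_k}{R_k}\Bigr).$$

There is a constant $c_j>0$, depending only on $j$, $\chi$ and the dimensions, such that the following two conditions imply (6.3) and the required bounds on $\tilde f$ and $\tilde g$.

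- (i) The closed balls with centers $x_k$ and radii $R_k$, $k\le N$, are disjoint, lie in $\Omega_\varepsilon$ and omit $x_{N+1}$. Also $\|x_{N+1}\|<\varepsilon$.
- (ii) For $k\le N$ we have $|d_k-u_k|+\|z_{k+1}\|\le c_j\varepsilon R_k^j$.

Fix positive numbers $\zeta_0,\dots,\zeta_N$ with

$$\zeta_0<\varepsilon/2,\qquad \zeta_{k+1}\le\tfrac12\min\{\zeta_k,\ c_j\varepsilon(\zeta_k/4)^j\}.$$

In the first three cases below we take

$$z_k=\zeta_ke+w,\quad R_k=\zeta_k/4\quad(k\le N),\qquad z_{N+1}=w, \tag{6.5}$$

with $w\in R^m$. For bounded $\mu$, conditions (i) and (ii) then hold as soon as $\tau$ and $w$ are sufficiently small.

*Case 1: alternative (II).* Take $w=0$ and a small accepted ratio $\mu$. Then $X=0$ and $b_+=\mu b$. The choice

$$\tau=\frac{\mu b}{(1-\mu)(\mu b-1)}$$

gives $u_{N+2}=1$. This value of $\tau$ tends to zero with $\mu$.

*Case 2: some ratio is of kind (b) in class $q$.* Fix this ratio, and take $w=\tau e$ with $\tau$ small. Then $x_{N+1}$ is infeasible and the method breaks down there.

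*Case 3: some ratio is of kind (d) in class $q$.* Fix this ratio and a vector $e'$ with $e'^TSe=1$. Take $w=\theta e'$. Since $\nu_N=-\zeta_N$, equation (6.4) becomes

$$u_{N+2}=(1-\mu)\tau\left(1-\frac1{\mu b}\right)+\frac{\alpha\zeta_N\theta}{\mu\tau}.$$

The equation $u_{N+2}=1$ has a solution $\theta=O(|\tau|)$. It suffices to take $\tau$ small.

*Case 4: ratios of kind (c) converge to $1/b$.* By Lemmas 5.1 and 5.2, this is the only remaining possibility. In place of (6.5), take $z_k=\zeta_ke$ and $R_k=\zeta_k/4$ for $k<N$, and

$$z_N=(\zeta-\nu)e,\qquad z_{N+1}=\zeta e,\qquad R_N=\tfrac14|\tau|\min\{1,1/b\}.$$

Restrict attention to ratios with $|\mu-1/b|\le1/2$. From (6.2),

$$d_N-u_N=\tau(\mu-1/b),\qquad |u_N|\ge|\tau|/2,\qquad |u_{N+1}-u_N|=|\tau|/b.$$

First fix $\tau$ so small that, for all these ratios and for $\zeta=\nu=0$, condition (i) holds and (ii) holds strictly for $k<N$. Next fix a ratio $\mu$ of kind (c) so close to $1/b$ that

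$$|\tau(\mu-1/b)|<c_j\varepsilon R_N^j.$$

Now (i) and (ii) hold for all sufficiently small $\zeta$ and $\nu$. The numbers $\alpha$ and $b_+$ are fixed and nonzero, and (6.4) reads

$$u_{N+2}=(1-\mu)\tau\left(1-\frac1{b_+}\right)-\frac{\alpha\tau}{b_+}\cdot\frac\zeta\nu.$$

Some nonzero value of $\zeta/\nu$ makes the right side equal to $1$ or $-1$. Take $\zeta$ and $\nu$ sufficiently small and in this ratio. $\square$

**THEOREM 6.3.** *Let $1\le m<n$ and let $(H,A)$ satisfy A2. Suppose that $H$ is singular, or that its number of negative eigenvalues is neither $0$ nor $m$. Then for every invariant secant update there are a $C^\infty$ problem of type $(H,A)$ and a sequence of starting points converging to $x_*$ with the following property. From each of these points, the method with $B_0=H$ breaks down or stops at a stationary point that is not a local minimizer.*

*Proof.* By Proposition 2.1, $S(H,A)$ is not definite. Lemmas 6.1 and 6.2 give the result in the coordinates (2.3). Invariance carries the runs back to the original coordinates. $\square$

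We can now state the classification.

**THEOREM 6.4.** *Let $1\le m<n$ and let $(H,A)$ satisfy A2. The following statements about the method (1.2)–(1.4) are equivalent.*

1. *Some invariant secant update is locally convergent for every $C^\infty$ problem of type $(H,A)$.*
2. *Some invariant secant update is locally $q$-superlinearly convergent for every problem of type $(H,A)$ that satisfies A1.*
3. *The matrix $H$ is nonsingular and has $0$ or $m$ negative eigenvalues.*

*Each of the two reflected scale updates serves for all the types in statement 3.*

*Proof.* Theorem 6.3 shows that 1 implies 3. Proposition 3.1 and Theorem 4.4 show that 3 implies 2, and give the last assertion. Clearly 2 implies 1. $\square$

## 7. The Limit Update

When $A_+^Ts\ne0$, letting $C\to\infty$ in (1.8) yields Tapia's limit update [14, Proposition 6.1],

$$B_+=B+SECANT(s,y,B,A_+A_+^Ts). \tag{7.1}$$

Its definition for $A_+^Ts=0$ plays no role below. We show that it fails for every type, including those with $H$ positive definite.

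**THEOREM 7.1.** *Let $1\le m<n$ and let $(H,A)$ be any pair satisfying A2. There are a $C^\infty$ problem of type $(H,A)$ and starting points converging to $x_*$ from which the method with the limit update and $B_0=H$ reaches, in two steps, a stationary point that is not a local minimizer. In particular, the limit update is not locally convergent under the standard assumptions.*

*Proof.* Formula (7.1) satisfies (1.7) for $M=I$, so we may use the coordinates (2.3). Let $e$ be any unit vector, and apply (7.1) to $B=H$ and the data (5.1) with $b=1$. Then

$$y-Hs=((\mu-1)\sigma,0,0),\qquad AA^Ts=(0,0,\nu e).$$

By (1.5), the outcome has the form (5.2), with

$$b_+=1,\qquad D_+=I,\qquad X=(\mu-1)(\sigma/\nu)e.$$

Thus every ratio $\mu\ne1$ gives the formulas of kind (c), with $\alpha=\mu-1$.

Case 4 in the proof of Lemma 6.2 now applies with $N=0$. For $N=0$ that argument uses only these formulas, and does not use $e^TSe=0$. It gives $x_2\in\{x^+,x^-\}$. The construction in Lemma 6.1, which is valid for any $S$, combines these runs in a single problem. $\square$

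## 8. Summary and Concluding Remarks

No update of the form (1.3) combines the Lagrangian secant equation, invariance and local convergence on all problems that satisfy the standard assumptions. The loss of invariance in the PSB and augmented scale updates is therefore unavoidable within this class.

The three properties are compatible for exactly two kinds of Hessian. One is the classical positive definite Hessian. The other has as many negative eigenvalues as A2 allows, and for it the penalty constant can be replaced by the matrix $-2(A_+^TB^{-1}A_+)^{-1}$. With one constraint, the reflected scale updates thus cover every nonsingular $H$. With two or more constraints, Theorem 6.3 applies to a nonempty open set of types, since indefiniteness of $S(H,A)$ survives small perturbations.

For $H=\operatorname{diag}(I,0)$ in the coordinates (2.3), Theorem 6.3 needs (1.7) only for diagonal $L$ and $M$, that is, only for changes of units and signs. To see this, take $e$ to be the first coordinate vector, and restrict $\mathcal B$ to matrices with $D$ diagonal and $S'=0$. Let the class be the sign pattern of $D$. Sign changes of the $p_i$ and rescalings of $z_2,\dots,z_m$ fix the test data, so accepted ratios preserve this smaller set. All the transformations in Lemma 5.1 can then be taken diagonal.

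The results concern full steps, and Theorem 4.4 requires $B_0$ to be near $H$. In Theorem 6.3 the problem depends on the update and the starting points are specially chosen, so the theorem does not say how often failure occurs in practice. It does not cover rules that give up (1.4), such as damping or skipping. Nor does it cover rules that use further information, such as earlier steps, an iteration counter or the value $g(x_+)$. We do not know whether access to $g(x_+)$ alone would permit a locally convergent invariant secant update for all types.
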